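\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}

\title{Sharp Oracle Bounds for Local Optimality\\ over Frank-Wolfe Neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small Frank-Wolfe gap certifies that no Frank-Wolfe step of size $\rho$ improves a
non-convex objective by more than about $C\rho^2$, where $C$ bounds the negative curvature.
We determine how far this guarantee can be improved with $N$ oracle calls, on a convex body
in $\R^d$ given by a linear minimization oracle. We assume that $\rho\le1/8$ and that $N$ lies
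between a fixed large power of the problem parameters and $e^{(d-1)/64}$. For quadratic
objectives, the best worst-case expected error of a randomized algorithm is of order
$C\min\{\rho^2,\rho^3d/\log N\}$. For general objectives of bounded curvature, the same
order is optimal for a weaker criterion, in which the target of the step is chosen before
the random output is drawn. Without this weakening their optimal order is $C\rho^2$.
The bounds are affine invariant, and the cubic term is attained by a Metropolis method.
\end{abstract}

\section{Introduction}

Let $\M\subset\R^d$ be a compact convex set with non-empty interior, and let $f$ be
continuously differentiable and possibly non-convex. We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\M}f(x)
\end{equation}
when $f$ is accessed through its values and gradients, and $\M$ through a linear
minimization oracle (LMO), which returns a minimizer over $\M$ of a given linear function.

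\citet{LJ} proved that the Frank-Wolfe (FW) algorithm drives the gap
$g(x):=\max_{s\in\M}\ip{\nabla f(x)}{x-s}$ of its best iterate to zero at the rate
$O(1/\sqrt t)$. He also observed that $g(x)$ bounds the suboptimality of $x$ on any convex
subset of $\M$ that contains $x$ and on which $f$ is convex. We ask what local optimality
can be achieved where $f$ is \emph{not} convex.

The affine invariant neighborhood that goes with the FW algorithm is $x+\rho(\M-x)$, the
set of points reachable from $x$ by a step of size at most $\rho$. We call
\begin{equation}\label{eq:e}
e_\rho(x):=\max_{s\in\M}\big\{f(x)-f(x+\rho(s-x))\big\}
\end{equation}
the \emph{local suboptimality} of $x$. It interpolates between the two standard criteria:
$e_1$ is the global suboptimality, and $e_\rho/\rho\to g$ as $\rho\to0$. If $C$ bounds the
negative curvature of $f$ in the sense of~\eqref{eq:C} below, then
\begin{equation}\label{eq:baseline}
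e_\rho(x)\le\rho\,g(x)+C\rho^2/2 .
\end{equation}
The FW algorithm therefore reaches $e_\rho\le C\rho^2$ in polynomially many iterations.
This does not distinguish a local minimum from a saddle point, where a step of size $\rho$
gains an amount of order $\rho^2$.

For a random point $X\in\M$ we also use a weaker criterion, in which the target $s$ may
depend on the law of $X$ but not on its value:
\[
\bar e_\rho(X):=\max_{s\in\M}\E\big[f(X)-f(X+\rho(s-X))\big]\le\E\,e_\rho(X).
\]
We prove that the best worst-case guarantees of randomized algorithms making $N$ oracle
calls are the following, up to absolute constants.
\begin{center}
\begin{tabular}{lll}
\toprule
Objective & Criterion & Optimal order\\
\midrule
quadratic & $\E\,e_\rho$ & $C\min\{\rho^2,\ \rho^3d/\log N\}$\\
bounded curvature & $\bar e_\rho$ & $C\min\{\rho^2,\ \rho^3d/\log N\}$\\
bounded curvature & $\E\,e_\rho$ & $C\rho^2$\\
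\bottomrule
\end{tabular}
\end{center}
The table holds for $\rho\le1/8$ and $(dG/(C\rho))^K\le N\le e^{(d-1)/64}$. Here $K$ is an
absolute constant, and $G\ge2C$ bounds the slope and the positive curvature of $f$ as
in~\eqref{eq:C}.

In the first two rows, the guarantee of the FW algorithm is thus optimal down to step sizes
of order $(\log N)/d$, and below this threshold the optimal error is cubic in $\rho$. The
shape of the neighborhood matters: over Euclidean balls, the error remains quadratic in the
radius even for quadratic objectives (Theorem~\ref{thm:lower}(b)).

The constant $K$ is large, and the algorithm is not meant to be practical. We leave open
whether the first row extends, with the same dependence on $d$ and $N$, to objectives with a
Lipschitz continuous Hessian.

\section{Results}

We first fix the constants. The \emph{curvature constant} $C_f$ \citep{Jaggi} is the least
non-negative number such that, for all $x,s\in\M$ and $\gamma\in[0,1]$,
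\[
f(x+\gamma(s-x))\le f(x)+\gamma\ip{\nabla f(x)}{s-x}+\gamma^2C_f/2 .
\]
The constant $C_{-f}$ measures non-convexity. We assume that we are given $C>0$ and $G$ with
\begin{equation}\label{eq:C}
C\ge C_{-f},\qquad
G\ge\max\Big\{C,\ C_f,\ \max_{x,s,s'\in\M}\ip{\nabla f(x)}{s-s'}\Big\}.
\end{equation}
All these quantities are affine invariant. Arithmetic and random draws are exact, and the LMO
breaks ties by an arbitrary fixed rule. Below, $K$ is a sufficiently large absolute
constant, and $O(\cdot)$ hides absolute constants only.

\begin{theorem}[Objectives of bounded curvature]\label{thm:general}
Assume~\eqref{eq:C}, $0<\rho\le1/8$ and $N\ge(dG/(C\rho))^K$. Option~I of Algorithm~1 below
uses at most $N$ oracle calls and arithmetic operations, and returns a random point $X\in\M$
with the following property. For every map $s:\M\to\M$ that is $\kappa$-Lipschitz in some
norm, where $(1+\kappa)\rho\le1/2$,
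\[
\E\big[f(X)-f(X+\rho(s(X)-X))\big]\le K(1+\kappa)\,\frac{C\rho^3d}{\log N}.
\]
In particular, constant maps give $\bar e_\rho(X)\le KC\rho^3d/\log N$.
\end{theorem}

\begin{theorem}[Quadratic objectives]\label{thm:quadratic}
Assume in addition that $f$ is quadratic. Option~II of Algorithm~1 uses at most $N$ oracle
calls and arithmetic operations, and returns $X\in\M$ with
\[
\E\,e_\rho(X)\le K\,\frac{C\rho^3d}{\log N}.
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $0<\rho\le1/8$ and
$1/\rho\le N\le e^{(d-1)/64}$. Consider any randomized algorithm that makes at most $N$
oracle calls and always returns a feasible point $X$.
\begin{enumerate}
\item[(a)] On some quadratic instance with $C=4$ and $G=5$, we have
$\bar e_\rho(X)\ge c_0\min\{\rho^2,\rho^3d/\log N\}$.
\item[(b)] On some quadratic instance with $\|\nabla^2f\|=2$ and diameter at most $\sqrt5$,
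the following holds with probability at least $1/2$: for every $r\in(0,1]$ there is
$x'\in\M$ with $\|x'-X\|_2\le r$ and $f(x')\le f(X)-r^2/20$.
\item[(c)] On some instance over the Euclidean unit ball with $C=G=1$, we have
$\E\,e_\rho(X)\ge c_0\rho^2$.
\end{enumerate}
\end{theorem}

Theorem~1 of \citet{LJ} gives an FW iterate with $g\le2G/\sqrt{t+1}$ within $t$ iterations.
Together with~\eqref{eq:baseline} and a rescaling of $f$, the three theorems therefore yield
the table.

The upper bounds rest on the following idea. A step of size $\rho$ towards a fixed point
multiplies volumes by $(1-\rho)^d$. Under the Gibbs law $\propto e^{-f/\eta}$, it can
therefore gain only about $\eta d\rho$ on average. We cannot sample from that law. However,
the telescoping argument behind the FW rate, applied to the free energy, shows that a
Metropolis chain nearly satisfies detailed balance at most times. This balance extends across
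any ridge of height $O(\eta\log N)$. The ridge between the two ends of a step of size $\rho$
has height at most $C\rho^2/2$, so we can take $\eta$ of order $C\rho^2/\log N$.

\subsection{The algorithm}

\paragraph{Normalization.}
With $O(d^2\log(d+1))$ LMO calls and polynomial work, the barycentric spanner algorithm of
\citet{AK}, applied to $\M-\M$, finds points $p_i,q_i\in\M$, $1\le i\le d$, such that every
element of $\M-\M$ is a combination of the vectors $p_i-q_i$ with coefficients in $[-2,2]$.
Take $\frac1{2d}\sum_i(p_i+q_i)$ as origin and the vectors $(p_i-q_i)/(2d)$ as basis. Then
$[-1,1]^d\subseteq\M\subseteq[-4d,4d]^d$. Writing $\|\cdot\|$ for the Euclidean norm and $B$
for its unit ball, we get
\[
B\subseteq\M\subseteq RB,\qquad R:=4d^{3/2}.
\]
Rescale $f$ so that $G=1$. We will use the functions
\begin{equation}\label{eq:phi}
\phi=cf+(1-c)\ip{\nabla f(x)}{\cdot},\qquad c\in\{1,1/4\},\quad x\in\M .
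\end{equation}
On $\M$, such a function is $1$-Lipschitz, varies by at most $1$, and satisfies
$|\ip{\nabla\phi}{s}|\le1$ for $s\in\M$. Moreover $C_{-\phi}\le cC$. If $f$ is quadratic,
its Hessian $H$ satisfies $\|H\|\le1$.

\paragraph{Parameters.}
Let $Q:=\lfloor N^{1/K_0}\rfloor$ for a large absolute constant $K_0$, and set
\[
\eta:=\frac{C\rho^2}{\log Q},\quad\alpha:=Q^{-1},\quad\lambda:=Q^4,\quad h:=Q^{-7},\quad
T:=Q^{64},\quad\theta:=T^{-1/2},\quad n:=Q^2T^2 .
\]
For $K$ large compared with $K_0$, the assumption on $N$ ensures that
\begin{equation}\label{eq:Q}
Q\ge\max\{100,R,1/(\eta\rho)\},\qquad\log Q\ge(\log N)/(2K_0).
\end{equation}

\paragraph{State space.}
Let $\delta(y)$ be the distance from $y$ to $\M':=(1-2\alpha)\M$. This function is convex,
and $\delta(y)\le2\alpha$ implies $y\in\M$. Running $\lceil16R^2/h^2\rceil$ FW iterations on
the convex function $\|\cdot-z\|^2$ over $\M'$, from the origin, gives suboptimality at most
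$h^2$ \citep[Theorem~1]{Jaggi}. This defines a computable function $\hat\delta$ with
$\delta(z)\le\hat\delta(z)\le\delta(z)+h$. Put
\[
S:=\{z\in h\mathbb Z^d:\hat\delta(z)\le\alpha\}.
\]
The \emph{cell} of a lattice point $z$ is $z+[-h/2,h/2)^d$, and $[y]$ is the lattice point
whose cell contains $y$. If $y$ is in the closed cell of $z$, then
\begin{equation}\label{eq:round}
\|y-z\|\le Q^{-6},\qquad|\delta(y)-\hat\delta(z)|\le Q^{-6}.
\end{equation}
In particular the cells of $S$ lie in $\M$. Also $0\in S$ and $|S|\le Q^{9d}$, so
$\eta\log|S|\le9d\rho^2\le Q$.

\paragraph{Metropolis kernel.}
For $\phi$ as in~\eqref{eq:phi}, put $U:=\phi+\lambda\hat\delta$ and $\pi:=e^{-U/\eta}$ on
$S$. From $z\in S$, the kernel $P_\phi$ stays put with probability $1/2$. Otherwise it picks
one of the $2d$ lattice neighbors $z'$ uniformly and, if $z'\in S$, moves there with
probability $\min\{1,\pi(z')/\pi(z)\}$.

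\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1} (Option I: $c=1$. Option II, for quadratic $f$: $c=1/4$.)
\smallskip

Let $\mu_0$ be the point mass at $0$. For $t=0,\dots,T-1$:
\begin{enumerate}
\item In Option I, set $\phi_t:=f$.

In Option II, draw $n$ independent samples $z_j$ from $\mu_t$ and set
\[
x_t:=\tfrac1n\textstyle\sum_jz_j,\qquad
\hat\omega_t:=2\big(\tfrac1n\sum_jf(z_j)-f(x_t)\big),\qquad
\phi_t:=\tfrac14f+\tfrac34\ip{\nabla f(x_t)}{\cdot}.
\]
\item \emph{Contraction step.} In Option II, if $\hat\omega_t<-32\eta d$, draw a fresh sample
$z'$ from $\mu_t$. Let $\mu_{t+1}$ be the image of $\mu_t$ under
$z\mapsto[\frac12z+\frac12(1-2\alpha)z']$.
\item \emph{Metropolis step.} In all other cases, let
$\mu_{t+1}:=(1-\theta)\mu_t+\theta\,\mu_tP_{\phi_t}$.
\end{enumerate}
Draw $\tau$ uniformly from $\{0,\dots,T-1\}$. In Option I, return a uniform point in the cell
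of a sample from $\mu_\tau$. In Option II, return $x_\tau$.
\end{minipage}}
\end{center}

By convexity of $\delta$ and~\eqref{eq:round}, the image $z^+$ of $z\in S$ in a contraction
step satisfies
\begin{equation}\label{eq:stay}
\hat\delta(z^+)\le\hat\delta(z)/2+Q^{-6}\le\alpha .
\end{equation}
Hence every $\mu_t$ is a law on $S$, and the output is feasible. These laws are never stored.
A sample from $\mu_t$ is obtained by starting at $0$ and replaying the $t$ recorded steps
with fresh randomness for the Metropolis moves. The total cost is $Q^{O(1)}$, which is at
most $N$ when $K_0$ is large enough.

\subsection{Proof of the upper bounds}

For a law $\mu$ on $S$, let $\Psi_\phi(\mu):=\sum_z\mu(z)\log(\mu(z)/\pi(z))$. The role of
the FW gap is played by the entropy production
\[
\Gamma(\phi,\mu):=\Psi_\phi(\mu)-\Psi_\phi(\mu P_\phi).
\]
We claim that $\Gamma\ge0$ and that $u:=\mu/\pi$ satisfies
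\begin{equation}\label{eq:balance}
\sum_{\{z,z'\}}\min\{\pi(z),\pi(z')\}\,|u(z)-u(z')|\le2d\sqrt{2\Gamma},
\end{equation}
where the sum is over unordered pairs of neighbors in $S$. Write $P=P_\phi$, $\nu=\mu P$ and
$u'=\nu/\pi$. By reversibility, $\Gamma$ is the Kullback-Leibler divergence of the law
$\mu(z)P(z,z')$ from the law $\nu(z')P(z',z)$ on $S\times S$. Pinsker's inequality gives
\[
\sum_{z,z'}\pi(z)P(z,z')\,|u(z)-u'(z')|\le\sqrt{2\Gamma}.
\]
For $z\ne z'$, use $|u(z)-u(z')|\le|u(z)-u'(z')|+|u(z')-u'(z')|$. The second term is covered
by the diagonal of the sum above, because
$\sum_{z\ne z'}\pi(z)P(z,z')\le\pi(z')/2\le\pi(z')P(z',z')$. Since
$\pi(z)P(z,z')=\min\{\pi(z),\pi(z')\}/(4d)$ for neighbors, this proves~\eqref{eq:balance}.

Let $\Gamma_t:=\Gamma(\phi_t,\mu_t)$ at Metropolis steps and $\Gamma_t:=0$ at contraction
steps. We write $\mu(\psi)$ for the mean of a function $\psi$ under $\mu$.

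\begin{lemma}[Descent]\label{lem:descent}
We have $\E\,\Gamma_\tau=O(Q^{-30})$ and $\E\,\mu_\tau(\hat\delta)=O(Q^{-3})$. Step $\tau$ is
a contraction step with probability $O(1/Q)$.
\end{lemma}

\begin{proof}
For a law $\mu$ on $S$ with barycenter $m$, define the free energy
\[
\F(\mu):=(1-c)f(m)+c\,\mu(f)+\lambda\,\mu(\hat\delta)+\eta\sum_z\mu(z)\log\mu(z).
\]
Then $\F(\mu_0)\le f(0)+1$ and $\F(\mu)\ge f(0)-1-Q+\lambda\mu(\hat\delta)$. Let $m_t$ be the
barycenter of $\mu_t$. In Option~II put $\omega_t:=2(\mu_t(f)-f(m_t))$, which is the mean of
$\ip{H(z-m_t)}{z-m_t}$ under $\mu_t$. The choice of $n$ gives
\begin{equation}\label{eq:est}
\E\|x_t-m_t\|\le R/\sqrt n\le1/T,\qquad\E|\hat\omega_t-\omega_t|\le4/T .
\end{equation}

At a Metropolis step,
\[
\F(\mu_{t+1})-\F(\mu_t)=\eta\big(\Psi_{\phi_t}(\mu_{t+1})-\Psi_{\phi_t}(\mu_t)\big)
+(1-c)\big(f(m_{t+1})-f(m_t)-\ip{\nabla f(x_t)}{m_{t+1}-m_t}\big),
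\]
where the second term is absent in Option~I. The first term is at most $-\theta\eta\Gamma_t$
by convexity of $\Psi_{\phi_t}$. We have $m_{t+1}=m_t+\theta(m'-m_t)$ with $m'\in\M$ and
$\|m'-m_t\|\le h$. As $C_f\le1$ and $\|H\|\le1$, the second term is at most
$\theta^2/2+\|x_t-m_t\|$.

At a contraction step, the first two terms of $\F(\mu_t)$ add up to $f(m_t)+\omega_t/8$. The
exact map $z\mapsto(z+z')/2$ would turn them into $f((m_t+z')/2)+\omega_t/32$, whose mean over
$z'$ is $f(m_t)+\omega_t/8+\omega_t/32$. The factor $1-2\alpha$ and the rounding add at most
$\alpha+Q^{-6}$. By~\eqref{eq:stay}, the third term of $\F$ grows by at most
$\lambda Q^{-6}$. These errors total at most $2/Q\le\eta/4$. Each lattice point has at most
$2^d$ preimages, so the last term of $\F$ grows by at most $\eta d\log2$. Since
$\hat\omega_t<-32\eta d$, the mean change of $\F$ over $z'$ is at most
\[
\omega_t/32+\eta d\log2+\eta/4\le-\eta/20+|\hat\omega_t-\omega_t| .
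\]

Combining the two cases with~\eqref{eq:est}, we obtain
\[
\E\F(\mu_{t+1})\le\E\F(\mu_t)-\theta\eta\,\E\Gamma_t
-\frac{\eta}{20}\Pr(\text{step $t$ is a contraction step})+O(1/T).
\]
Summing shows that $\lambda\,\E\mu_t(\hat\delta)=O(Q)$ for every $t$. It also shows that
$T\theta\eta\,\E\Gamma_\tau=O(Q)$, and that step $\tau$ is a contraction step with
probability $O(Q/(\eta T))$. The lemma follows from $1/\eta\le Q$.
\end{proof}

The next lemma is the main step. It makes no assumption about mixing.

\begin{lemma}[Crossing the ridge]\label{lem:ridge}
Let $\phi$ be as in~\eqref{eq:phi}, let $\mu$ be any law on $S$, and let $Y$ be uniform in
the cell of a sample from $\mu$. Put $r:=\rho/c$. If $s:\M\to\M$ is $\kappa$-Lipschitz in some
norm and $(1+\kappa)r\le1/2$, then
\[
\E\big[\phi(Y)-\phi(Y+r(s(Y)-Y))\big]\le2(1+\kappa)\,rd\eta
+O\Big(Q^{-1}+Q\,\mu(\hat\delta)+Q^{14}\sqrt{\Gamma(\phi,\mu)}\Big).
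\]
\end{lemma}

\begin{proof}
Let $A:=\{y:\delta(y)\le\alpha/2\}\subseteq\M$ and $a:=2(1+\kappa)d$. For $y\in A$ and
$\gamma\in[0,r]$, set
\[
y_\gamma:=(1-\gamma)y+\gamma(1-2\alpha)s(y).
\]
We have $\delta(y_\gamma)\le\delta(y)$, so by~\eqref{eq:round} every closed cell that meets
the segment $(y_\gamma)_{0\le\gamma\le r}$ is a cell of $S$.

\emph{Step 1: volumes.}
In the norm for which $s$ is Lipschitz, the map $y\mapsto y_\gamma$ multiplies distances by at
least $1-(1+\kappa)\gamma\ge e^{-2(1+\kappa)\gamma}$. Its inverse thus multiplies volumes by
at most $e^{a\gamma}$. For every measurable $\psi\ge0$, it follows that
\begin{equation}\label{eq:volume}
e^{-a\gamma}\int_A\psi(y_\gamma)\,dy\le\int_{\R^d}\psi .
\end{equation}
Let $F$ be a facet of a cell. Let $A_F$ be the set of $y\in A$ whose segment meets $F$, and
let $\gamma_F(y)$ be the first time at which it does. Segments have speed at most $2R$. For
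small $\varepsilon$, each segment that meets $F$ thus spends a time at least
$\varepsilon/(2R)$, adjacent to $\gamma_F(y)$, in the $\varepsilon$-neighborhood of $F$. This
neighborhood has volume $(2+o(1))\varepsilon h^{d-1}$. Apply~\eqref{eq:volume} to its
indicator, integrate over $\gamma\in[0,r]$ and let $\varepsilon\to0$ to get
\begin{equation}\label{eq:flux}
\int_{A_F}e^{-a\gamma_F(y)}\,dy\le4Rh^{d-1}.
\end{equation}
The same argument shows that almost every segment avoids all faces of dimension $d-2$. Such
a segment passes only between cells of neighboring lattice points.

\emph{Step 2: the height of the ridge.}
Let $W:=\phi+\lambda\delta$. The function $\gamma\mapsto\lambda\delta(y_\gamma)+\eta a\gamma$
is convex. Replace it by its chord on $[0,r]$ and add $\phi(y_\gamma)$. This gives a
differentiable function $\chi(\gamma)\ge W(y_\gamma)+\eta a\gamma$, with equality at $0$ and
$r$. If $\chi$ is maximal at an interior point $\gamma$, then $\chi'(\gamma)=0$. Moreover
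$y_r$ is obtained from $y_\gamma$ by a step of size $(r-\gamma)/(1-\gamma)\le r$ towards a
point of $\M$. Hence $C_{-\phi}\le cC$ gives $\chi(r)\ge\chi(\gamma)-cCr^2/2$. In all cases,
\[
\max\chi\le\max\{\chi(0),\chi(r)\}+cCr^2/2\le\max\{\chi(0),\chi(r)\}+2\eta\log Q .
\]
By~\eqref{eq:round}, $W$ is within $2Q^{-2}\le\eta/2$ of $U(z)$ on the closed cell of any
$z\in S$. Define
\[
\ell_0(y):=U([y])/\eta,\qquad\ell_1(y):=U([y_r])/\eta+ar,\qquad
w(y):=e^{-\max\{\ell_0(y),\ell_1(y)\}} .
\]
We have shown that, whenever $y_\gamma$ lies in the closed cell of $z$,
\begin{equation}\label{eq:weight}
w(y)\le e\,Q^2e^{-a\gamma}\pi(z).
\end{equation}

\emph{Step 3: balance between the endpoints.}
Bound $|u([y_r])-u([y])|$ by the sum of the jumps of $u$ across the facets that the segment
crosses. Apply~\eqref{eq:weight} on both sides of each facet, and then~\eqref{eq:flux}
and~\eqref{eq:balance}:
\[
\beta:=h^{-d}\int_Aw(y)\,\big|u([y])-u([y_r])\big|\,dy
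\le eQ^2\cdot\frac{4R}{h}\cdot2d\sqrt{2\Gamma}=O(Q^{11}\sqrt\Gamma).
\]
Let $p(y):=h^{-d}\mu([y])$ be the density of $Y$, and let $\Delta:=\ell_0-\ell_1$. Unfolding
the definitions gives
\[
\beta=\int_A\Big|p(y)\min\{1,e^{\Delta(y)}\}-e^{-ar}p(y_r)\min\{1,e^{-\Delta(y)}\}\Big|\,dy .
\]
Put $L:=1+(1+\lambda\alpha)/\eta$, so that $1+\Delta\le\min\{e^\Delta,L\}$. Multiply the
expression inside the absolute value by $\min\{e^\Delta,L\}/\min\{1,e^\Delta\}\in[0,L]$. Its
first term becomes $p(y)\min\{e^\Delta,L\}$, and its second term becomes at most
$e^{-ar}p(y_r)$. Using~\eqref{eq:volume} once more,
\[
\int_Ap\,(1+\Delta)\le e^{-ar}\int_Ap(y_r)\,dy+L\beta\le1+L\beta .
\]
Therefore
\begin{equation}\label{eq:gain}
\int_Ap\,\Delta\le\Pr(Y\notin A)+L\beta .
\end{equation}

\emph{Step 4: conclusion.}
For $y\in A$, the inequality $\delta(y_r)\le\delta(y)$ gives
$\phi(y)-\phi(y_r)\le\eta\Delta(y)+\eta ar+4Q^{-2}$. The points $y_r$ and $y+r(s(y)-y)$ differ
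by $2\alpha r\,s(y)$, so the values of $\phi$ at them differ by at most $2\alpha$. On the
event $Y\notin A$, the difference in the statement is at most $1$. Markov's inequality gives
$\Pr(Y\notin A)\le2Q(\mu(\hat\delta)+Q^{-6})$. Since $\eta\le1$ and $\eta L=O(Q^3)$, the
lemma follows from~\eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Apply Lemma~\ref{lem:ridge} with $\phi=f$ and $\mu=\mu_t$, and average over $t$. By
Lemma~\ref{lem:descent} and Jensen's inequality, the expected gain is at most
$2(1+\kappa)\rho d\eta+O(1/Q)$. By~\eqref{eq:Q}, this is $O((1+\kappa)C\rho^3d/\log N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
Condition on the whole run, and suppose that step $\tau$ is a Metropolis step. We drop the
index $\tau$. Let $Y$ be as in Lemma~\ref{lem:ridge}. Its mean is $m$, and
\[
\omega':=\E_Y\ip{H(Y-m)}{Y-m}=\omega+\frac{h^2}{12}\operatorname{tr}H
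\ge-32\eta d-|\hat\omega-\omega|-Q^{-1}.
\]
For any $s\in\M$, expanding the quadratic function
$\phi=\frac14f+\frac34\ip{\nabla f(x)}{\cdot}$ gives
\[
\E_Y\big[\phi(Y)-\phi(Y+4\rho(s-Y))\big]
=4\big(f(m)-f(m+\rho(s-m))\big)+\rho(1-2\rho)\omega'-3\rho\ip{H(x-m)}{s-m}.
\]
Lemma~\ref{lem:ridge}, with $\kappa=0$ and $r=4\rho\le1/2$, bounds the left side uniformly in
$s$. We may therefore maximize over $s$. Using also
$e_\rho(x)\le e_\rho(m)+2\|x-m\|$, we find
\[
e_\rho(x)\le10\rho d\eta
+O\Big(Q^{-1}+Q\mu(\hat\delta)+Q^{14}\sqrt\Gamma+|\hat\omega-\omega|+R\|x-m\|\Big).
\]
If step $\tau$ is a contraction step, we use $e_\rho\le1$. Taking expectations,
Lemma~\ref{lem:descent} and~\eqref{eq:est} give
$\E\,e_\rho(x_\tau)\le10\rho d\eta+O(1/Q)$. We conclude by~\eqref{eq:Q}.
\end{proof}

\subsection{Proof of the lower bounds}

For (a) and (b), the domain is a cone with one hidden extra vertex, towards which $f$ curves
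downwards. A point near the apex is improved by moving towards the hidden vertex. Any other
point is improved by moving towards the apex.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write points as $x=(t,y)\in\R\times\R^{d-1}$, and set
\[
f(t,y):=t^2-\tfrac12\|y\|^2,\qquad\M_0:=\{(t,y):\|y\|\le t\le1\},\qquad
\sigma:=4\sqrt{\frac{\log N}{d-1}}\le\frac12 .
\]
For a unit vector $v\in\R^{d-1}$, let $w_v:=(\sigma,v)$ and let $\M_v$ be the convex hull of
$\M_0\cup\{w_v\}$. On all these sets the diameter and $\|\nabla f\|$ are at most $\sqrt5$,
and~\eqref{eq:C} holds with $C=4$ and $G=5$. The LMO of $\M_v$ answers as that of $\M_0$,
unless $w_v$ is strictly better.

The maximum over $\M_0$ of a linear function with coefficients $(b_0,b)$ is
$\max\{0,b_0+\|b\|\}$. If $\ip bv\le\sigma\|b\|$, its value at $w_v$ is at most
$\sigma(b_0+\|b\|)$, so the two oracles agree on this query. For uniform $v$ and fixed $b$,
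the condition fails with probability at most $e^{-(d-1)\sigma^2/2}=N^{-8}$
\citep[Lemma~2.2]{Ball}. Run the algorithm on $\M_0$ and on $\M_v$ with the same randomness.
Its output $X_0=(t,y)\in\M_0$ in the first run is independent of $v$, and the two outputs
coincide with probability at least $1-N^{-7}$.

(a) Let $D(x,s):=f(x)-f(x+\rho(s-x))$. On $\M_0$ we have $f\ge t^2/2$, so
$D(X_0,0)\ge\rho t^2/2$. Also
\[
D(X_0,w_v)=(2\rho-\rho^2)f(X_0)-\rho(1-\rho)\big(2\sigma t-\ip yv\big)
+\rho^2\big(\tfrac12-\sigma^2\big).
\]
Since $\E\ip yv=0$, we get $\E D(X_0,w_v)\ge\rho^2/4-2\rho\sigma\,\E t$. Choose the target
$w_v$ if $\E t\le\rho/(16\sigma)$, and the target $0$ otherwise. The expected gain at $X_0$ is
then at least
\[
D_*:=\min\Big\{\frac{\rho^2}8,\ \frac{\rho^3}{512\sigma^2}\Big\}\ge\frac{\rho^3}{128}.
\]
As $|D|\le5\rho$ and $N\ge1/\rho\ge8$, replacing $X_0$ by the output on $\M_v$ costs at most
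$10\rho N^{-7}\le D_*/2$. Hence $\bar e_\rho(X)\ge D_*/2$ for some $v$.

(b) For some $v$, the output lies in $\M_0$ with probability at least $1/2$. Let $x\in\M_0$,
so that $f(x)\ge\|x\|^2/4$. If $\|x\|\ge r/2$, moving a distance $r/2$ towards $0$ gains at
least $f(x)\,r/(2\|x\|)\ge r^2/16$. Otherwise $x':=r\,w_v/(2\|w_v\|)\in\M_v$ is within
distance $r$ of $x$, and $f(x')\le-r^2/20\le f(x)-r^2/20$.

(c) Take a maximal $(\rho/2)$-separated subset of the torus $\R^d/\mathbb Z^d$, shift it
uniformly at random, and lift it to a periodic set $Z\subset\R^d$. With $r:=\rho/8$, let
\[
f(x):=-\frac{r^2}{32}\sum_{z\in Z}\Big(1-\frac{\|x-z\|^2}{r^2}\Big)_+^2 .
\]
The terms have disjoint supports, $\nabla f$ is $\frac14$-Lipschitz, and
$\|\nabla f\|\le r/4$. So~\eqref{eq:C} holds on the unit ball with $C=G=1$. The open balls of
radius $2r$ around $Z$ are disjoint, so a fixed point lies in the support of $f$ with
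probability at most $2^{-d}$. Compare with the run on the zero function. Since
$N+1\le2^{d-1}$, with probability at least $1/2$ all queries and the output $X$ miss the
support. The neighborhood of $X$ is a ball of radius $\rho$, and it contains a point of $Z$ by
maximality. On this event $e_\rho(X)\ge\rho^2/2048$. Averaging over the shift proves the
claim.
\end{proof}

The exponent $3$ is also a barrier when the domain is known explicitly.

\begin{proposition}\label{prop:np}
For any rational $\rho\in(0,1]$, it is NP-hard to find a point with
$e_\rho(x)\le\rho^3/(800d^6)$, given $f(x)=x^\top Jx$ with $|J_{ij}|\le1$ on
$\M=\{x\ge0:\sum_ix_i\le1\}$. Consequently, unless $\mathrm P=\mathrm{NP}$, no deterministic
algorithm running in time polynomial in the input length and $1/\rho$ guarantees
$e_\rho\le\mathrm{poly}(d)\,\rho^{3+\varepsilon}$ for a fixed $\varepsilon>0$.
\end{proposition}

\begin{proof}
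Take a graph on $d$ vertices with adjacency matrix $A$, and an integer $2\le k\le d$. Write
$t:=\sum_ix_i$ and $\zeta:=1/(2d^2)$, and let $f(x):=x^\top(I+A)x-t^2/(k-\frac12)$. By
\citet{MS}, the minimum of $x^\top(I+A)x$ on $\{x\ge0,\ t=1\}$ is the inverse of the
independence number. Suppose that $e_\rho(x)\le\rho^3\zeta^3/100=\rho^3/(800d^6)$.

If there is no independent set of size $k$, then $f\ge\zeta t^2$ on $\M$. The step towards $0$
gains at least $\rho\zeta t^2$, so $t\le\rho\zeta/10$. If there is one, then $f(w)\le-\zeta$
for some $w\in\M$. The step towards $w$ gains at least $\rho^2\zeta-4\rho t$, so
$t\ge\rho\zeta/5$. Thus $t$ decides the independent set problem. For the second claim, take
$1/\rho$ to be a sufficiently large polynomial in $d$.
\end{proof}

\section{Related work}

\paragraph{FW methods and approximate local minima.}
Lemma~\ref{lem:descent} carries the telescoping argument of \citet{LJ} over to a free energy
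on the space of laws. That paper compares the FW gap with the criticality measure of
\citet{CGT}, which maximizes over $\M$ intersected with a ball.
Theorems~\ref{thm:quadratic} and~\ref{thm:lower}(b) show that the two kinds of neighborhood
behave differently beyond first order. \citet{DSZ} study approximate local minima over balls,
in particular in the regime where the error is at least quadratic in the radius and gradient
methods suffice. The criterion $\bar e_\rho$ is essentially the one-player case of the
equilibrium notion for interpolation deviations of \citet{Cai}, who obtain an error of order
$\rho^2$ in general smooth games. We know of no earlier result that determines the optimal
error for $e_\rho$ or $\bar e_\rho$ below that order.

\paragraph{Second-order methods under constraints.}
\citet{MOJ} and \citet{NLR} extend the FW algorithm to second-order stationarity, assuming
that a non-convex quadratic subproblem over $\M$ can be solved exactly or approximately. The
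latter also prove that checking their condition is NP-hard. \citet{AZ} prove that
approximating a local minimizer of a quadratic program in distance is NP-hard.
Proposition~\ref{prop:np} uses the same Motzkin-Straus device as these two reductions. See
\citet{KPP} for recent complexity results. Interior point methods reach second-order
conditions stated in the local norm of a barrier \citep{Ye,DS}, and the entropy plays a
similar role here. Their estimates involve the barrier parameter, which is at least $d$ for a
cube or a simplex, whereas the factor in Theorems~\ref{thm:general}
and~\ref{thm:quadratic} is $d/\log N$.

\paragraph{Annealing and chains that do not mix.}
The excess energy $\eta d$ of a Gibbs law underlies the convex annealing algorithm of
\citet{KV}. Path arguments weighted by the height of a ridge go back at least to \citet{HS},
and \citet{ZLC} bound the time that Langevin dynamics needs to hit approximate local minima.
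The observation that a chain has small entropy production at most times, whether or not it
mixes, is developed by \citet{BCESZ} for Langevin dynamics and by \citet{LMRRW} for reversible
chains, under the name of local stationarity. We take this principle from them. What we add
is Lemma~\ref{lem:ridge}, the mean-field and contraction steps that turn a law into a single
point, and the matching lower bound.

\paragraph{Oracle lower bounds.}
Hiding a random spike in a convex body is the classical way to show that its diameter cannot
be approximated within $o(\sqrt{d/\log d})$ with polynomially many queries \citep{BGKKLS}.
Parts (a) and (b) of Theorem~\ref{thm:lower} use a conic version of this construction.
Part~(c) is a hidden bump argument in the style of \citet{NY}.

\begin{thebibliography}{99}
\bibitem[Ahmadi and Zhang(2022)]{AZ} A.~A. Ahmadi and J.~Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. \emph{Math. Program.}, 2022.
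\bibitem[Awerbuch and Kleinberg(2008)]{AK} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem[Balasubramanian et~al.(2022)]{BCESZ} K.~Balasubramanian, S.~Chewi, M.~A. Erdogdu, A.~Salim, and S.~Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. \emph{COLT}, 2022.
\bibitem[Ball(1997)]{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem[Brieden et~al.(2001)]{BGKKLS} A.~Brieden, P.~Gritzmann, R.~Kannan, V.~Klee, L.~Lov\'asz, and M.~Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika}, 2001.
\bibitem[Cai et~al.(2024)]{Cai} Y.~Cai, C.~Daskalakis, H.~Luo, C.-Y. Wei, and W.~Zheng. On tractable $\Phi$-equilibria in non-concave games. \emph{NeurIPS}, 2024.
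\bibitem[Cartis et~al.(2012)]{CGT} C.~Cartis, N.~Gould, and Ph.~Toint. An adaptive cubic regularization algorithm for nonconvex optimization with convex constraints and its function-evaluation complexity. \emph{IMA J. Numer. Anal.}, 2012.
\bibitem[Daskalakis et~al.(2021)]{DSZ} C.~Daskalakis, S.~Skoulakis, and M.~Zampetakis. The complexity of constrained min-max optimization. \emph{STOC}, 2021.
\bibitem[Dvurechensky and Staudigl(2024)]{DS} P.~Dvurechensky and M.~Staudigl. Barrier algorithms for constrained non-convex optimization. arXiv:2404.18724, 2024.
\bibitem[Holley and Stroock(1988)]{HS} R.~Holley and D.~Stroock. Simulated annealing via Sobolev inequalities. \emph{Comm. Math. Phys.}, 1988.
\bibitem[Jaggi(2013)]{Jaggi} M.~Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.
\bibitem[Kalai and Vempala(2006)]{KV} A.~T. Kalai and S.~Vempala. Simulated annealing for convex optimization. \emph{Math. Oper. Res.}, 2006.
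\bibitem[Kontogiannis et~al.(2026)]{KPP} A.~Kontogiannis, I.~Panageas, and V.~Pollatos. The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285, 2026.
\bibitem[Lacoste-Julien(2016)]{LJ} S.~Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345, 2016.
\bibitem[Liu et~al.(2024)]{LMRRW} K.~Liu, S.~Mohanty, P.~Raghavendra, A.~Rajaraman, and D.~X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. \emph{FOCS}, 2024.
\bibitem[Mokhtari et~al.(2018)]{MOJ} A.~Mokhtari, A.~Ozdaglar, and A.~Jadbabaie. Escaping saddle points in constrained optimization. \emph{NeurIPS}, 2018.
\bibitem[Motzkin and Straus(1965)]{MS} T.~S. Motzkin and E.~G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 1965.
\bibitem[Nemirovski and Yudin(1983)]{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
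\bibitem[Nouiehed et~al.(2018)]{NLR} M.~Nouiehed, J.~D. Lee, and M.~Razaviyayn. Convergence to second-order stationarity for constrained non-convex optimization. arXiv:1810.02024, 2018.
\bibitem[Ye(1998)]{Ye} Y.~Ye. On the complexity of approximating a KKT point of quadratic programming. \emph{Math. Program.}, 1998.
\bibitem[Zhang et~al.(2017)]{ZLC} Y.~Zhang, P.~Liang, and M.~Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. \emph{COLT}, 2017.
\end{thebibliography}
\end{document}
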